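# Dirty-Paper Coding for Massive MIMO with Convex Signal Constraints: Asymptotic Sum Capacity of a Fixed, Fully Known Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a $K$-user MIMO downlink whose antenna outputs must lie in a compact convex set. The users also receive an arbitrarily strong interference that only the base station knows. The channel matrix is fixed and known to all terminals, and the codes are arbitrary. We show that a weighted Least Square Error (LSE) precoder with shaped data achieves a sum rate $\mathcal R$, given by the Wills functional of the set of noiseless received vectors. The main result is a converse. If that set is a polytope which satisfies an incoherence condition with parameter $\epsilon\le 6^{-5}$, then no code exceeds $\mathcal R$ by more than $13\epsilon^{1/5}$ nats per user, at any noise level. As a consequence, the gap per user vanishes in probability for Rayleigh channels with $O(K)$ antennas, path-losses in a fixed range and $o(K)$ arbitrary correlation matrices. For iid Rayleigh channels and centrally symmetric sets, the limiting capacity follows from two scalar fixed-point equations which involve only the area and the perimeter of the set. Without interference, $\mathcal R$ remains achievable, and our converse covers dithered modulo-lattice receivers but not arbitrary ones.

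## I. Introduction

A massive Multiple-Input Multiple-Output (MIMO) base station drives each antenna with an inexpensive amplifier and converter. These devices restrict every transmitted sample, and not only the average power. The precoder must therefore separate the users with signals taken from a prescribed set $\mathbb X\subset\mathbb C$.

Precoders have been designed for constant envelope signals [1] and for coarse converters [2]. Sedaghat, Bereyhi and Müller [3] gathered such constraints in the class of Least Square Error (LSE) precoders, which was extended in [4]. They predicted the distortion of these precoders by the replica method and converted it into an achievable rate. Their analysis leaves open whether a least-squares rule is the right one, and how far its rate is from the best that the hardware permits.

Under average power constraints, the corresponding questions are settled. Dirty-paper coding [5] achieves the capacity region of the MIMO broadcast channel [6], [7], and an additional interference known to the base station costs nothing. The converses rest on the optimality of Gaussian inputs, which instantaneous constraints exclude. Under a peak constraint, even the scalar capacity is computed numerically [8]. For vector channels with one receiver, bounds based on volumes and intrinsic volumes are given in [9]–[11]. In general they do not meet at a fixed signal-to-noise ratio (SNR).

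The broadcast channel poses a further obstacle. It is not degraded, so no general capacity formula applies. When the channel matrix is fixed and known, the users' codes may also be matched to it algebraically, over blocks much longer than the number of users. A converse must rule out all such codes, and it cannot average over the channel to do so.

### Contributions and Organization

We determine the large-system sum capacity under convex signal constraints in the dirty-paper setting. In this setting a rate must be achievable for every power of the known interference, as in [12]. The contributions are as follows.

- For a deterministic channel whose noiseless outputs form an incoherent polytope, we prove that shaped LSE precoding is optimal up to an explicit gap. The gap does not depend on the SNR or on the number of antennas (Proposition 1).
- For every compact convex $\mathbb X$, the gap per user vanishes in probability for Rayleigh channels with $O(K)$ antennas, path-losses in a fixed range and $o(K)$ different correlation matrices (Proposition 2).
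- For iid Rayleigh channels and centrally symmetric convex $\mathbb X$, we evaluate the limit (Proposition 3). This covers the per-antenna peak power constraint. Constant envelope and even-order Phase Shift Keying (PSK) signals are treated up to an explicit gap.

To our knowledge, no matching converse at a fixed SNR was available for this model. We do not prove that $\mathcal R$ is optimal for the interference-free channel with unrestricted receivers.

Section II gives the model and the achievable rate. Section III states the converse, and Section IV evaluates special cases. Section V concludes the paper. The proofs are in the appendices.

### Notation

Bold letters denote vectors and matrices, and logarithms are natural. We identify $\mathbb C$ with $\mathbb R^2$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. For a real subspace $E\subset\mathbb C^K$, $\mathbf P_E$ is the real orthogonal projector onto $E$. The $k$th diagonal $2\times2$ block of a real matrix $\mathbf M$ is $[\mathbf M]_k$, and $\mathbf M^+$ is its pseudo-inverse. Mutual information, entropy and differential entropy are written $\mathrm I$, $\mathrm H$ and $\mathrm h$.

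## II. System Model and Problem Formulation

A base station with $N$ antennas sends independent messages to $K$ single-antenna users. At time $t$, the users receive the entries of

$$\mathbf y_t=\mathbf H\mathbf x_t+\mathbf d_t+\mathbf n_t,\qquad \mathbf x_t\in\mathbb X^N, \tag{1}$$

where $\mathbb X$ is nonempty and compact. The matrix $\mathbf H\in\mathbb C^{K\times N}$ is constant and known to all terminals. The noise $\mathbf n_t\sim\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I)$ and the interference $\mathbf d_t\sim\mathcal{CN}(\mathbf 0,Q\mathbf I)$ are independent of each other, of the messages and over time. The base station knows the interference sequence in advance, and the users do not know it.

Let $C(Q)$ be the sum capacity under the average error criterion. The *dirty-paper sum capacity* is

$$C_{\rm DP}=\inf_{Q\ge0}C(Q).$$

In all large-system statements, the block length grows before $K$ does. The channel and the constraint enter only through the set $\mathcal S=\mathbf H\mathbb X^N$.

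For weights $\boldsymbol\theta\in(0,\infty)^K$ and a target $\mathbf u\in\mathbb C^K$, the weighted LSE precoder transmits a vector whose image attains

$$D_{\boldsymbol\theta}(\mathbf u)=\min_{\mathbf s\in\mathcal S}\sum_{k=1}^K\theta_k|s_k-u_k|^2 .$$

With equal weights, this is the precoder of [3] without its power penalty. Define

$$\mathcal W(\boldsymbol\theta,\mathcal S)=\prod_{k=1}^K\frac{\theta_k}{\pi\sigma^2}\int_{\mathbb C^K}e^{-D_{\boldsymbol\theta}(\mathbf u)/\sigma^2}\,\mathrm d\mathbf u,\qquad
\mathcal R(\mathcal S)=\sup_{\boldsymbol\theta}\Big\{\log\mathcal W(\boldsymbol\theta,\mathcal S)-\sum_{k=1}^K\theta_k\Big\}. \tag{2}$$

Up to a scaling of the coordinates, $\mathcal W$ is the Wills functional of $\mathcal S$ [13]–[15]. The rate $\mathcal R$ is translation invariant and monotone under inclusion. A change of variables gives

$$\mathcal R(\lambda\mathcal S)\le\mathcal R(\mathcal S)+2K\log\lambda\qquad(\lambda\ge1). \tag{3}$$

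**Lemma 1.** *For every $\mathbf H$, $\mathbb X$ and $Q\ge0$, we have $C(Q)\ge\mathcal R(\mathcal S)$. This rate is achieved by the weighted LSE precoder with targets shaped to the density proportional to $e^{-D_{\boldsymbol\theta}(\mathbf u)/\sigma^2}$.*

**Proof.** See Appendix A.

The shaping is an instance of Marton and Gelfand–Pinsker coding [16], [17]. In [3] the targets are independent Gaussian symbols. Here, the encoder favors those targets which the array can reproduce accurately.

## III. Large-system Analysis of the Sum Capacity

### A. Converse for Deterministic Channels

Suppose that $\mathbb X$ is a convex polygon, so that $\mathcal S$ is a polytope. A face of $\mathcal S$ corresponds to a pattern of saturated antennas. Its *direction*, the linear space parallel to it, contains the changes of the received vector that remain possible. Our condition says that this remaining freedom is shared evenly within large groups of users.

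**Definition 1.** A polytope $\mathcal P\subset\mathbb C^K$ is *$\epsilon$-incoherent* if the following holds for every $\mathbf B=\mathrm{diag}(b_1,\dots,b_K)$ with $b_k\in[\epsilon,1]$. There is a partition of the users into at most $\epsilon K$ groups such that, for the direction $E$ of every nonempty face of $\mathcal P$, including $\mathcal P$ itself,

$$\sum_{k=1}^K\big\|[\mathbf P_{\mathbf B^{1/2}E}]_k-g_k\mathbf I_2\big\|^2\le\epsilon K \tag{4}$$

for some $g_k\in[0,1]$ which are constant on each group. The partition may depend on $\mathbf B$ but not on $E$. The numbers $g_k$ may depend on both.

**Proposition 1.** *Let $\mathcal S$ be contained in an $\epsilon$-incoherent polytope $\mathcal P$, where $0<\epsilon\le6^{-5}$, and let $r^2=\max_{\mathbf s\in\mathcal S}\|\mathbf s\|^2/K$. For all $\sigma^2>0$ and $Q>0$,*

$$\frac{C(Q)}K\le\frac{\mathcal R(\mathcal P)}K+13\epsilon^{1/5}+\log\frac{(\sqrt Q+r)^2+\sigma^2}{Q}. \tag{5}$$

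*In particular, if $\mathcal S$ itself is an $\epsilon$-incoherent polytope, then*

$$\mathcal R(\mathcal S)\le C_{\rm DP}\le\mathcal R(\mathcal S)+13\epsilon^{1/5}K .$$

**Proof.** See Appendix C.

The proposition rests on the following inequality, which holds for every block length $T$. The columns of a $K\times T$ array are indexed by time and its rows by the users.

**Lemma 2.** *Let $\mathcal P$ be as in Proposition 1. For each $k$, let $e^{f_k}$ be the density of the sum of a bounded random vector in $\mathbb C^T$ and an independent $\mathbf n_k\sim\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I_T)$. Put $F(\mathbf z)=\sum_k\mathbb Ef_k(\mathbf z_k+\mathbf n_k)$, where $\mathbf z_k$ is the $k$th row of $\mathbf z$. Then*

$$\log\int_{\mathbb C^{K\times T}}\exp\Big(\max_{\mathbf s\in\mathcal P^T}F(\mathbf u+\mathbf s)\Big)\mathrm d\mathbf u\le T\big(\mathcal R(\mathcal P)+13\epsilon^{1/5}K\big). \tag{6}$$

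**Proof.** See Appendix B.

The functions $f_k$ are the log-likelihoods of an arbitrary code, so $F$ need be neither concave nor additive over time. The proof shrinks the constraint set seen by $F$ to a point, while a random quadratic term takes over the role of $F$. Convexity of $\mathcal P$ prevents two maximizers from colliding during the shrinking. Jumps of the maximizer therefore contribute with a favorable sign, and only its motion within a face has to be estimated. That estimate reduces to single channel uses, where (4) applies.

Three ingredients are adapted from other fields. The random quadratic term is the tilt of stochastic localization [18]. The no-collision argument is modeled on displacement interpolation [19]. Optimizing the interpolation parameters, and reading concentration from the second-order condition, follows Mourrat's treatment of nonconvex spin glasses [20].

### B. Converse for Correlated Rayleigh Channels

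Let the $k$th row of $\mathbf H$ be

$$\sqrt{\beta_k}\;\mathbf g_k\mathbf M_{i(k)}, \tag{7}$$

where the $\mathbf g_k$ are independent $\mathcal{CN}(\mathbf 0,\mathbf I_N/N)$ row vectors. The path-losses $\beta_k$ lie in a fixed interval $[\beta_{\min},1]$ with $\beta_{\min}>0$. The matrices $\mathbf M_1,\dots,\mathbf M_J\in\mathbb C^{N\times N}$ are arbitrary and deterministic, and $i(k)$ is the cluster of user $k$. The channel is drawn once, and the code is designed afterwards.

**Proposition 2.** *Let $\mathbb X$ be compact and convex, and let $\mathbf H$ follow (7) with $N=O(K)$ and $J=o(K)$. Then, in probability,*

$$\sup_{\sigma^2>0}\ \frac1K\big|C_{\rm DP}-\mathcal R(\mathbf H\mathbb X^N)\big|\longrightarrow0 .$$

**Proof.** See Appendix D.

### C. Interference-free Channels

Consider (1) with $Q=0$. A *dithered modulo-lattice scheme* of length $T$ assigns to each user a full-rank lattice $\mathcal L_k\subset\mathbb C^T$ and an independent dither $\mathbf w_k$, uniform on $\mathbb C^T/\mathcal L_k$. The encoder is an arbitrary function of the messages and the dithers. User $k$ decides from $(\mathbf y_k+\mathbf w_k)\bmod\mathcal L_k$. The class contains the dithered forms of Tomlinson–Harashima precoding, vector perturbation and nested lattice coding.

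**Corollary 1.** *On the interference-free channel, the sum rate of dithered modulo-lattice schemes is at most $C_{\rm DP}$. In the setting of Proposition 2, they therefore exceed shaped LSE precoding by at most $o(K)$, in probability.*

**Proof.** Under interference, run the encoder with the dithers $(\mathbf w_k+\mathbf d_k)\bmod\mathcal L_k$. These have the same law as the $\mathbf w_k$, so the error probability is unchanged. Fixing a good value of the dithers gives a code for (1), for every $Q$. ∎

## IV. Special Forms of the Signal Constraint

In this section, $\mathbf H$ has iid $\mathcal{CN}(0,1/N)$ entries and $N/K\to\alpha\in(0,\infty)$. The perimeter of a segment is taken to be twice its length.

**Proposition 3.** *Let $\mathbb X$ be compact, convex and centrally symmetric, with area $A$ and perimeter $L>0$. Then $C_{\rm DP}/K$ converges in probability to*

$$\mathsf C(\sigma^2)=\alpha\log\Big(1+\frac L2x+Ax^2\Big)-2\rho-\log(1-\rho), \tag{8}$$

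*where $(x,\rho)\in(0,\infty)\times(0,1)$ is the unique solution of*

$$\rho=\alpha\,\frac{Lx/4+Ax^2}{1+Lx/2+Ax^2},\qquad \rho(1-\rho)=\pi\alpha\sigma^2x^2. \tag{9}$$

*The limit is attained by the equal weights $\theta_k=\rho$.*

**Proof.** See Appendix E.

On iid channels, the unweighted rule of [3] with shaped targets is thus asymptotically optimal, and (9) tunes the shaping density.

### A. Per-antenna Peak Power Constraint

For the disk $|x|^2\le P$, we have $A=\pi P$ and $L=2\pi\sqrt P$. At $\alpha=5$ and $P=\sigma^2$, (9) gives $\rho\approx0.754$, and (8) gives about $2.16$ bits per user. The square inscribed in the same disk, which limits the in-phase and quadrature parts separately, gives about $1.90$ bits.

Let $\alpha\to\infty$ with $\mathsf{snr}=\alpha P/\sigma^2$ fixed. Then (9) yields $x\sim4\rho/(\alpha L)$, and

$$\mathsf C\to\log\Big(1+\frac{L^2}{16\pi P}\,\mathsf{snr}\Big).$$

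This recovers the familiar power factors $\pi/4$ for the disk and $2/\pi$ for the square.

### B. $M$-PSK and Constant Envelope Signals

These sets are not convex, and we obtain two-sided bounds.

**Corollary 2.** *Let $\mathbb X\subset\{|x|^2\le P\}$ be compact, centrally symmetric and not a single point. Let $\mathsf C$ be given by (8) for its convex hull. Then, in probability,*

$$\mathsf C\big(\sigma^2+P\min\{1,2/\alpha\}\big)-o(1)\le\frac{C_{\rm DP}}K\le\mathsf C(\sigma^2)+o(1).$$

**Proof.** The upper bound follows by inclusion. For the lower bound, take a point of $\mathbf H(\operatorname{conv}\mathbb X)^N$. By the Shapley–Folkman lemma [21] in $\mathbb R^{2K}$, it has a preimage with at most $2K$ entries outside $\mathbb X$.

Round these entries to $\mathbb X$ independently and without bias. The expected squared distance to any target grows by at most $\min\{N,2K\}P\max_i\|\mathbf h_i\|^2$, where the $\mathbf h_i$ are the columns of $\mathbf H$. This quantity is $KP\min\{1,2/\alpha\}(1+o(1))$ in probability.

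For equal weights, write $\theta_k=a\sigma^2$. Then $\mathcal W$ depends only on $a$, and the penalty in (2) is $Ka\sigma^2$. The extra distortion therefore acts as extra noise, and Lemma 1 and Proposition 3 give the claim. ∎

By (3), the two bounds differ by at most $\log(1+2\,\mathsf{snr}/\alpha^2)$. For constant envelope signals the hull is the disk. For $M$-PSK with even $M$, it has $L=2M\sqrt P\sin(\pi/M)$ and $A=\frac M2P\sin(2\pi/M)$.

## V. Conclusions

For convex signal constraints and the channels of Proposition 2, LSE precoding with weighted errors and shaped targets attains the dirty-paper sum capacity up to $o(K)$. No code gains more than this by exploiting the particular channel matrix, whatever its block length. For iid channels and centrally symmetric convex sets, the constraint affects the limit only through its area and its perimeter.

Two questions remain open. The first is whether $C(0)-C_{\rm DP}=o(K)$, which would extend Costa's theorem to peak-limited arrays. The second is whether $\mathcal R$ is also optimal for nonconvex sets on fixed channels. Convexity is essential to Step 5 of Appendix B.

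## Appendix A: Proof of Lemma 1

We use the strong functional representation lemma of Li and El Gamal [22], and their method of deriving coding theorems from it. The lemma states that if $\mathrm I(X;Y)<\infty$, then $Y=g(X,Z)$ for some $Z$ independent of $X$ with

$$\mathrm H(Y|Z)\le \mathrm I(X;Y)+\log_2(\mathrm I(X;Y)+1)+4,$$

all quantities being in bits.

Fix $\boldsymbol\theta$ and a length $T$. Let $\mathbf u_1,\dots,\mathbf u_T$ be iid with density proportional to $e^{-D_{\boldsymbol\theta}/\sigma^2}$, independent of the interference. Let $\mathbf s_t$ be the LSE output for $\mathbf u_t$, and put $e_k=\mathbb E|s_{kt}-u_{kt}|^2$. Then

$$\mathrm h(\mathbf u_t)=\log\mathcal W+\sum_k\Big(\log\frac{\pi\sigma^2}{\theta_k}+\frac{\theta_ke_k}{\sigma^2}\Big). \tag{10}$$

Let $U_k=(u_{kt}+d_{kt})_{t\le T}$, and let $V_k$ consist of the interference and $U_1,\dots,U_{k-1}$. The targets have a bounded density and finite variance, so $\mathrm I(U_k;V_k)=O(T)$. Hence we can generate $U_k=g_k(V_k,Z_k)$ successively. Here $Z_1,\dots,Z_K$ and the interference are independent, and

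$$\mathrm H(U_k|Z_k)\le\mathrm I(U_k;V_k)+O(\log T).$$

The base station computes the targets from the $Z_k$ and the interference, and precodes them. The received block $Y_k$ differs from $U_k$ by a sequence of power $e_k+\sigma^2$. Therefore,

$$\mathrm I(Z_k;Y_k)\ge\mathrm I(U_k;Y_k)-\mathrm H(U_k|Z_k)\ge\mathrm h(U_k|V_k)-T\log\big(\pi e(e_k+\sigma^2)\big)-O(\log T).$$

Give each user an independent random codebook with letters distributed as $Z_k$. Averaged over the other codebooks, user $k$ sees a memoryless channel from $Z_k$ to $Y_k$. The rates $\mathrm I(Z_k;Y_k)/T$ are thus simultaneously achievable.

We have $\sum_k\mathrm h(U_k|V_k)=T\,\mathrm h(\mathbf u_t)$. Moreover, $\log(e\xi)\le\xi$ gives

$$\log\big(\pi e(e_k+\sigma^2)\big)\le\log\frac{\pi\sigma^2}{\theta_k}+\frac{\theta_ke_k}{\sigma^2}+\theta_k .$$

By (10), the sum rate is at least $\log\mathcal W-\sum_k\theta_k$ as $T\to\infty$. ∎

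## Appendix B: Proof of Lemma 2

Rescale so that $\sigma^2=2$, and identify $\mathbb C^{K\times T}$ with $\mathbb R^{2m}$, where $m=KT$. An index $j=(k,t)$ labels a pair of real coordinates. For $\boldsymbol\theta\in\mathbb R^m$, let $\boldsymbol\Theta$ be the diagonal matrix with blocks $\theta_j\mathbf I_2$. Let $\boldsymbol\xi$ be standard normal in $\mathbb R^{2m}$, and set

$$\delta=\epsilon^{1/5}\le\tfrac16,\qquad\kappa=1-3\delta\ge\tfrac12 .$$

Put $f(\mathbf z)=\sum_kf_k(\mathbf z_k)$. For $\boldsymbol\nu\in(0,\infty)^m$, define

$$F_{\boldsymbol\nu}(\mathbf z)=\mathbb Ef\big(\mathbf z+(\sqrt{\nu_j}\,\boldsymbol\xi_j)_j\big),\qquad \mathbf A=-\nabla^2F_{\boldsymbol\nu}(\mathbf z),\qquad a_j=\tfrac12\operatorname{tr}[\mathbf A]_j ,$$

so that $F=F_{\mathbf 1}$.

Up to a constant, $f+\|\cdot\|^2/2$ is the log-Laplace transform of a compactly supported measure. It is therefore convex, and its derivatives of every positive order are bounded. The same holds for $F_{\boldsymbol\nu}+\|\cdot\|^2/2$. In particular, $\mathbf A$ is bounded and $\mathbf A\preceq\mathbf I$. The matrix $\mathbf A$ is also block diagonal with respect to the users. Finally,

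$$\partial_{\nu_j}F_{\boldsymbol\nu}=-a_j,\qquad\partial^2_{\nu_j}F_{\boldsymbol\nu}\ge-\frac{1-a_j}{\nu_j}. \tag{11}$$

The first relation is the heat equation. For the second, note that $1-a_j$ is a Gaussian average of the nonnegative function $1+\frac12\operatorname{tr}[\nabla^2f]_j$. The planar Gaussian density of variance $\nu_j$, multiplied by $\nu_j$, increases with $\nu_j$. Hence $\nu_j(1-a_j)$ is nondecreasing in $\nu_j$.

**Step 1: The interpolation.** For $c\in[0,1]$, $\theta_j\ge\delta$ and $\nu_j\ge\delta$, let

$$\Psi(\mathbf u,\mathbf v)=\max_{\mathbf s\in\mathcal P^T}\Big\{F_{\boldsymbol\nu}(\mathbf u+c\mathbf s)+\mathbf v^{\sf T}\mathbf s-\tfrac12\mathbf s^{\sf T}\boldsymbol\Theta\mathbf s\Big\}, \tag{12}$$

$$\Lambda(c,\boldsymbol\theta,\boldsymbol\nu)=\log\mathbb E\int e^{\Psi(\mathbf u,\mathbf v)}\mathrm d\mathbf u,\qquad\mathbf v=\boldsymbol\Theta^{1/2}\boldsymbol\xi .$$

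Locally uniformly in the parameters, $\Psi\le C-\|\mathbf u\|^2/4+C\|\boldsymbol\xi\|$ for some constant $C$. This bound makes $\Lambda$ continuous and justifies the differentiations under the integral below. Substituting $\mathbf v=\boldsymbol\Theta\mathbf w$ gives

$$e^{\Lambda}=\prod_j\frac{\theta_j}{2\pi}\iint\exp\max_{\mathbf s\in\mathcal P^T}\Big\{F_{\boldsymbol\nu}(\mathbf u+c\mathbf s)-\tfrac12(\mathbf w-\mathbf s)^{\sf T}\boldsymbol\Theta(\mathbf w-\mathbf s)\Big\}\mathrm d\mathbf u\,\mathrm d\mathbf w. \tag{13}$$

With $\bar\nu(c)=3\delta+\kappa c^2$, consider

$$\Phi=\Lambda-\kappa\sum_j\theta_j-\frac1{2\delta}\sum_j\big(\nu_j-\bar\nu(c)\big)^2-6\delta mc .$$

By (13), $\Lambda-\log\theta_j$ is nonincreasing in $\theta_j$, so $\Phi$ is nonincreasing in $\theta_j$ beyond $1/\kappa$. Since $\mathbf A$ is bounded uniformly in $\boldsymbol\nu$, $\Lambda$ is Lipschitz in $\boldsymbol\nu$. Hence $\Phi$ has a global maximizer with all $\theta_j\le2$. We fix one.

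We claim that $c=0$ at this point. In Steps 2–6, suppose that $c>0$. Let $\mathbb E_*$ denote expectation under the probability measure on $(\mathbf u,\mathbf v)$ with density $e^{\Psi-\Lambda}$ relative to $\mathrm d\mathbf u\otimes\mathcal N(\mathbf 0,\boldsymbol\Theta)$.

**Step 2: Response of the maximizer.** The function $\Psi+\|\mathbf u\|^2/2$ is a maximum of convex functions of $(\mathbf u,\mathbf v)$. Wherever it is differentiable, the maximizer in (12) is unique and equals $\mathbf s=\nabla_{\mathbf v}\Psi$. By Alexandrov's theorem, $\mathbf s$ is differentiable almost everywhere, relative to its domain. From now on, $\mathbf A$ and $a_j$ are evaluated at $\mathbf z=\mathbf u+c\mathbf s$.

The point $\mathbf s$ lies in the relative interior of one of finitely many faces of $\mathcal P^T$. The direction of that face is a product $E=E_1\times\dots\times E_T$ of face directions of $\mathcal P$. On the set of $(\mathbf u,\mathbf v)$ which leads to a given face, $(\mathbf I-\mathbf P_E)\mathbf s$ is constant, and

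$$\mathbf P_E\big(c\nabla F_{\boldsymbol\nu}(\mathbf z)+\mathbf v-\boldsymbol\Theta\mathbf s\big)=\mathbf 0 .$$

Differentiating at density points of this set gives $\mathrm d\mathbf s\in E$ and

$$\mathbf P_E(c^2\mathbf A+\boldsymbol\Theta)\,\mathrm d\mathbf s=\mathbf P_E(\mathrm d\mathbf v-c\mathbf A\,\mathrm d\mathbf u).$$

Since $\mathrm d\mathbf v$ is arbitrary, the compression of $c^2\mathbf A+\boldsymbol\Theta$ to $E$ is invertible. It is positive semidefinite because $\mathbf s$ is a maximizer. Thus, almost everywhere,

$$\nabla_{\mathbf v}\mathbf s=\mathbf G,\qquad\nabla_{\mathbf u}\mathbf s=-c\,\mathbf G\mathbf A,\qquad\mathbf G=\big(\mathbf P_E(c^2\mathbf A+\boldsymbol\Theta)\mathbf P_E\big)^+\succeq\mathbf 0. \tag{14}$$

**Step 3: Variation of $\boldsymbol\theta$.** Increase $\theta_j$ while keeping $\mathbf s$ fixed as a function of $(\mathbf u,\boldsymbol\xi)$. This gives a smooth lower bound on $\Lambda$ which is exact at the maximizer of $\Phi$. Hence

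$$\tfrac12\mathbb E_*\big[\mathbf v_j^{\sf T}\mathbf s_j/\theta_j-\|\mathbf s_j\|^2\big]\le\kappa .$$

Consider one real coordinate $v$ of $\mathbf v_j$, with Gaussian density $\varphi$. The corresponding coordinate $s=\partial_v\Psi$ is bounded and nondecreasing in $v$. Integration by parts gives

$$\int\Big(\frac{vs}{\theta_j}-s^2\Big)e^\Psi\varphi\,\mathrm dv=\int e^\Psi\varphi\,\mathrm ds\ge\int\frac{\partial s}{\partial v}e^\Psi\varphi\,\mathrm dv, \tag{15}$$

where the middle term is a Stieltjes integral. By (14),

$$\mathbb E_*\operatorname{tr}[\mathbf G]_j\le2\kappa . \tag{16}$$

In particular, $\mathbf G$ is integrable.

**Step 4: Variation of $\boldsymbol\nu$.** Let $\lambda_j=\mathbb E_*a_j\le1$. Translation invariance of Lebesgue measure and Jensen's inequality give, for every $\mathbf p$,

$$1=\mathbb E_*e^{\Psi(\mathbf u+\mathbf p,\mathbf v)-\Psi(\mathbf u,\mathbf v)}\ge\exp\mathbb E_*\big[F_{\boldsymbol\nu}(\mathbf z+\mathbf p)-F_{\boldsymbol\nu}(\mathbf z)\big].$$

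So $\mathbb E_*F_{\boldsymbol\nu}(\mathbf z+\mathbf p)$ is maximal at $\mathbf p=\mathbf 0$. It follows that $\mathbb E_*\mathbf A\succeq\mathbf 0$ and $\lambda_j\in[0,1]$.

Keeping $\mathbf s$ fixed, we also have

$$\Lambda(c,\boldsymbol\theta,\boldsymbol\nu')\ge\Lambda(c,\boldsymbol\theta,\boldsymbol\nu)+\log\mathbb E_*e^{F_{\boldsymbol\nu'}(\mathbf z)-F_{\boldsymbol\nu}(\mathbf z)}, \tag{17}$$

with equality at $\boldsymbol\nu'=\boldsymbol\nu$. Increasing $\nu_j$ cannot increase $\Phi$, so $\nu_j\ge\bar\nu-\delta\lambda_j\ge2\delta$. The constraint $\nu_j\ge\delta$ is therefore inactive, and

$$\nu_j-\bar\nu(c)=-\delta\lambda_j . \tag{18}$$

Now vary $\boldsymbol\nu$ in a direction $\mathbf q$ supported on a single time $t$. The mixed second derivatives of $F_{\boldsymbol\nu}$ vanish, since they involve different users. The second-order condition obtained from (17) reads

$$\operatorname{Var}_*\Big(\sum_kq_ka_{kt}\Big)+\sum_kq_k^2\,\mathbb E_*\partial^2_{\nu_{kt}}F_{\boldsymbol\nu}\le\frac{\|\mathbf q\|^2}\delta .$$

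By (11), we conclude that

$$\operatorname{Var}_*\Big(\sum_kq_ka_{kt}\Big)\le\frac2\delta\|\mathbf q\|^2\qquad\text{for all }t\text{ and }\mathbf q\in\mathbb R^K. \tag{19}$$

**Step 5: Variation of $c$.** Fix $0<\tau<c$ and $\mathbf v$. We first show that $\mathbf u\mapsto\mathbf u+\tau\mathbf s$ is injective.

Suppose that $\mathbf u+\tau\mathbf s=\mathbf u'+\tau\mathbf s'$, where $\mathbf s\ne\mathbf s'$ are maximizers for $\mathbf u$ and $\mathbf u'$. By convexity, the points

$$\tilde{\mathbf s}=\tfrac\tau c\,\mathbf s+\big(1-\tfrac\tau c\big)\mathbf s',\qquad\tilde{\mathbf s}'=\tfrac\tau c\,\mathbf s'+\big(1-\tfrac\tau c\big)\mathbf s$$

belong to $\mathcal P^T$. They satisfy $\mathbf u+c\tilde{\mathbf s}=\mathbf u'+c\mathbf s'$ and $\mathbf u'+c\tilde{\mathbf s}'=\mathbf u+c\mathbf s$. Use them in place of $\mathbf s$ and $\mathbf s'$, and add the two objectives (12). The values of $F_{\boldsymbol\nu}$ are exchanged, the sum of the linear terms is unchanged, and the total quadratic cost strictly decreases. This contradicts maximality.

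Indicating the parameter $c$ by a subscript, we clearly have $\Psi_{c-\tau}(\mathbf u+\tau\mathbf s,\mathbf v)\ge\Psi_c(\mathbf u,\mathbf v)$. The area formula [23, Sec. 5.5] states that $\int g\ge\int(g\circ\mathcal T)\,|\det\nabla\mathcal T|$ for $g\ge0$ and any injective, almost everywhere approximately differentiable map $\mathcal T$. Together with (14), it gives

$$e^{\Lambda(c-\tau)-\Lambda(c)}\ge\mathbb E_*\big|\det(\mathbf I-\tau c\,\mathbf G\mathbf A)\big| .$$

The matrix $c^2\mathbf G\mathbf A$ has the same eigenvalues as $\mathbf P_E-\mathbf G^{1/2}\boldsymbol\Theta\mathbf G^{1/2}$. These are real and at most one, so the determinant is at least $(1-\tau/c)^{2m}$. Fatou's lemma thus applies to the difference quotients, and

$$\liminf_{\tau\downarrow0}\frac{\Lambda(c-\tau)-\Lambda(c)}\tau\ge-c\,\mathbb E_*\operatorname{tr}(\mathbf G\mathbf A).$$

Decreasing $c$ cannot increase $\Phi$. By (18), this implies

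$$6\delta m\le c\Big(\mathbb E_*\operatorname{tr}(\mathbf G\mathbf A)-2\kappa\sum_j\lambda_j\Big).$$

Let $\bar{\mathbf A}$ be the diagonal matrix with blocks $\lambda_j\mathbf I_2$. Using (16) and $\lambda_j\ge0$, we obtain

$$6\delta m\le c\,\mathbb E_*\operatorname{tr}\big(\mathbf G(\mathbf A-\bar{\mathbf A})\big). \tag{20}$$

**Step 6: Reduction to single channel uses.** For positive definite $\mathbf M$ and $\mathbf M_0$, let $\mu_i>0$ be the eigenvalues of $\mathbf M_0^{-1}\mathbf M$. Then

$$\operatorname{tr}\big((\mathbf M^{-1}-\mathbf M_0^{-1})(\mathbf M-\mathbf M_0)\big)=\sum_i(2-\mu_i-\mu_i^{-1})\le0 . \tag{21}$$

Apply this to the compressions to $E$ of $c^2\mathbf A+\boldsymbol\Theta$ and of $\mathbf B=c^2\bar{\mathbf A}+\boldsymbol\Theta$. It shows that (20) remains valid when $\mathbf G$ is replaced by

$$\mathbf G_0=(\mathbf P_E\mathbf B\mathbf P_E)^+=\mathbf B^{-1/2}\,\mathbf P_{\mathbf B^{1/2}E}\,\mathbf B^{-1/2}.$$

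The matrix $\mathbf B$ is deterministic and diagonal, with entries $b_j\in[\delta,3]$. The matrix $\mathbf G_0$ is block diagonal in time, while $\mathbf A-\bar{\mathbf A}$ is block diagonal in the users. Only the $2\times2$ diagonal blocks contribute to the trace. Writing $\mathbf B_t$ for the part of $\mathbf B$ at time $t$, we get

$$6\delta m\le c\sum_t\mathbb E_*\sum_k\frac1{b_{kt}}\operatorname{tr}\Big([\mathbf P_{\mathbf B_t^{1/2}E_t}]_k\,[\mathbf A-\bar{\mathbf A}]_{kt}\Big). \tag{22}$$

Fix $t$. Since $\delta/3\ge\epsilon$, Definition 1 applies to $\mathbf B_t/3$ and provides a deterministic partition. Write $[\mathbf P_{\mathbf B_t^{1/2}E_t}]_k=g_k\mathbf I_2+\boldsymbol\Delta_k$ as in (4).

The $g_k$ are random, but they lie in $[0,1]$ and are constant on each group $\mathcal G$. By (19) and the Cauchy–Schwarz inequality, their contribution is at most

$$2\sum_{\mathcal G}\mathbb E_*\Big|\sum_{k\in\mathcal G}\frac{a_{kt}-\lambda_{kt}}{b_{kt}}\Big|\le2\sum_{\mathcal G}\sqrt{2|\mathcal G|\delta^{-3}}\le2\sqrt2\,\sqrt\epsilon\,\delta^{-3/2}K .$$

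For the remainder, note that $\mathbf I_2-[\mathbf A]_j$ is positive semidefinite with trace $2(1-a_j)$. By (19),

$$\mathbb E_*\big\|[\mathbf A-\bar{\mathbf A}]_j\big\|^2\le2(1-\lambda_j)^2+4\,\mathbb E_*(1-a_j)^2\le6+\frac8\delta\le\frac9\delta .$$

By (4), the $\boldsymbol\Delta_k$ thus contribute at most $\delta^{-1}\sqrt{\epsilon K}\sqrt{9K/\delta}=3\sqrt\epsilon\,\delta^{-3/2}K$.

Since $\sqrt\epsilon\,\delta^{-3/2}=\delta$, the right side of (22) is at most $(2\sqrt2+3)\delta m<6\delta m$. This contradiction proves that $c=0$.

**Step 7: The endpoints.** At $c=0$, the integral (13) factorizes, and $\int e^{F_{\boldsymbol\nu}}\le1$ by Jensen's inequality. Let $\boldsymbol\theta_t$ collect the weights at time $t$. Since $\theta_j\le2$,

$$\max\Phi\le\sum_t\log\mathcal W(\boldsymbol\theta_t,\mathcal P)-\kappa\sum_j\theta_j\le T\mathcal R(\mathcal P)+6\delta m .$$

Now take $c=1$, $\theta_j=\delta$ and $\nu_j=1=\bar\nu(1)$. In (12), choose $\mathbf s$ to maximize $F(\mathbf u+\mathbf s)$, regardless of $\mathbf v$. Since $\mathbb E\exp(\mathbf v^{\sf T}\mathbf s-\frac12\mathbf s^{\sf T}\boldsymbol\Theta\mathbf s)=1$, $\Lambda$ is at least the left side of (6). At this point $\Phi=\Lambda-7\delta m$, and (6) follows. ∎

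## Appendix C: Proof of Proposition 1

Take a code of length $T$ with messages $M=(M_1,\dots,M_K)$, sum rate $R$ and error probability $p$. Replace the interference array by a version $\mathbf d$ conditioned on a large centered ball. For a sufficiently large radius, the error probability is at most $2p$ and

$$\mathrm h(\mathbf d)\ge TK\log(\pi eQ)-1 .$$

The conditioning does not increase the second moment.

Let $Y_k$ be the block received by user $k$. Fano's inequality gives

$$(1-2p)TR\le\sum_k\mathrm h(Y_k)-\sum_k\mathrm h(Y_k|M_k)+K\log2 .$$

By the Gaussian entropy bound and the concavity of the logarithm,

$$\sum_k\mathrm h(Y_k)\le TK\log\Big(\pi e\big((\sqrt Q+r)^2+\sigma^2\big)\Big).$$

For each value of $M$, let $e^{f_k}$ be the density of $Y_k$ given its own message $M_k$. These densities have the form required in Lemma 2. Denote the resulting function $F$ by $F_M$. The noise is independent of $(M,\mathbf d)$, and the transmitted signal produces an array in $\mathcal P^T$. Hence

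$$-\sum_k\mathrm h(Y_k|M_k)\le\mathbb E\max_{\mathbf s\in\mathcal P^T}F_M(\mathbf d+\mathbf s).$$

The array $\mathbf d$ is independent of $M$. We may therefore apply Gibbs' inequality $\mathbb Eg(\mathbf d)+\mathrm h(\mathbf d)\le\log\int e^g$ for each value of $M$. By Lemma 2,

$$-\sum_k\mathrm h(Y_k|M_k)\le T\big(\mathcal R(\mathcal P)+13\epsilon^{1/5}K\big)-\mathrm h(\mathbf d).$$

Combining these bounds, and letting $T\to\infty$ with $p\to0$, gives (5). The last assertion follows from Lemma 1 by letting $Q\to\infty$. ∎

## Appendix D: Proof of Proposition 2

We first show that, for a fixed convex polygon $\mathbb P$ and a fixed $\epsilon\in(0,1)$, the polytope $\mathbf H\mathbb P^N$ is $\epsilon$-incoherent with probability tending to one.

Every face of $\mathbf H\mathbb P^N$ is the image of a face of $\mathbb P^N$. If $\mathbb P$ has $p$ edges, every face direction therefore has the form $\mathbf HE_0$, where $E_0$ belongs to a deterministic list of at most $(p+2)^N$ subspaces.

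Let $\eta=\sqrt\epsilon/3$. Call $\boldsymbol\Gamma=\mathrm{diag}(\gamma_k)$ *rounded* if $\gamma_k\in[\epsilon/4,1]$ and each $\gamma_k\beta_k$ is an integer power of $(1+\eta)^2$. The products $\gamma_k\beta_k$ take at most $\ell$ values, with $\ell$ independent of $K$. There are thus at most $\ell^K$ rounded matrices.

Fix a rounded $\boldsymbol\Gamma$ and a subspace $E_0$. Group the users by the pair $(i(k),\gamma_k\beta_k)$, which gives at most $J\ell=o(K)$ groups. Call a group *large* if it has at least $n_0$ users, where $n_0$ is a constant chosen below. Let $\mathbf P$ be the projector onto $\boldsymbol\Gamma^{1/2}\mathbf HE_0$, and let $g_k$ be the average of $\frac12\operatorname{tr}[\mathbf P]_l$ over the users $l$ in the group of $k$.

By (7), the law of $\boldsymbol\Gamma^{1/2}\mathbf H$ is unchanged when the rows of each large group are mixed by an independent Haar unitary. We may therefore condition on $\mathbf P$ and study

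$$\phi(\mathbf O)=\Big(\sum_{k\text{ in large groups}}\big\|[\mathbf O\mathbf P\mathbf O^{\sf T}]_k-g_k\mathbf I_2\big\|^2\Big)^{1/2},$$

where $\mathbf O$ is the real representation of the mixing. The mixing does not change the $g_k$.

In a group of size $n$, the entries of $[\mathbf O\mathbf P\mathbf O^{\sf T}]_k$ are quadratic forms, of operator norm at most one, in a uniform unit vector of $\mathbb R^{2n}$. The block has mean $g_k\mathbf I_2$, and its entries have variance $O(1/n)$. Hence $\mathbb E\phi^2=O(J\ell)=o(K)$. Moreover, $\phi$ is $2\sqrt2$-Lipschitz in the Frobenius norm of the unitaries.

A $1$-Lipschitz function of independent Haar unitaries of sizes at least $n_0$ exceeds its mean by $t$ with probability at most $e^{-c_0n_0t^2}$, where $c_0>0$ is universal [24]. Therefore,

$$\Pr\{\phi>\mathbb E\phi+\eta\sqrt K\}\le e^{-c_0n_0\eta^2K/8}.$$

Since $N=O(K)$, a sufficiently large constant $n_0$ permits a union bound over all $\boldsymbol\Gamma$ and $E_0$. The users outside the large groups add at most $2n_0J\ell=o(K)$ to the sum in (4).

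Now let $\mathbf B$ have arbitrary entries in $[\epsilon,1]$. Choose a rounded $\boldsymbol\Gamma$ with $\gamma_k\le b_k\le(1+\eta)^2\gamma_k$, and use its partition. For any subspace $E$, every unit vector of $\boldsymbol\Gamma^{1/2}E$ is within $\eta$ of $\mathbf B^{1/2}E$, and the two spaces have equal dimension. Their projectors thus differ by at most $\eta$ in operator norm, and by at most $\eta\sqrt{2K}$ in Frobenius norm. The square root of the sum in (4) is consequently at most

$$(1+\sqrt2)\eta\sqrt K+o(\sqrt K)\le\sqrt{\epsilon K}$$

for large $K$. This proves incoherence.

Finally, let $\lambda>1$, and let $x_0$ be a relative interior point of $\mathbb X$. Choose a convex polygon $\mathbb P$, possibly degenerate, with $\mathbb X\subset\mathbb P\subset x_0+\lambda(\mathbb X-x_0)$. By Lemma 1, Proposition 1 and (3), with probability tending to one,

$$0\le\frac{C_{\rm DP}-\mathcal R(\mathbf H\mathbb X^N)}K\le2\log\lambda+13\epsilon^{1/5}\qquad\text{for all }\sigma^2>0 .$$

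Letting $\lambda\downarrow1$ and $\epsilon\downarrow0$ completes the proof. ∎

## Appendix E: Proof of Proposition 3

By Proposition 2, it suffices to evaluate $\mathcal R/K$. We can sandwich $\mathbb X$ between a centrally symmetric polygon and an arbitrarily small dilation of it. Since $\mathcal W$ is monotone under inclusion and (8) is continuous in $(L,A)$, we may assume that $\mathbb X$ is such a polygon.

**Equal weights.** Rescale for this step so that $\sigma^2=2$. Repeat the computation of (14) and (15) with $T=1$, without the function $F_{\boldsymbol\nu}$ and the variable $\mathbf u$. The maximizer is now Lipschitz in $\mathbf v$, so (15) is an equality, and

$$\partial_{\theta_k}\log\mathcal W=\tfrac12\mathbb E_*\operatorname{tr}[\mathbf G]_k\ge0,\qquad\mathbf G=(\mathbf P_E\boldsymbol\Theta\mathbf P_E)^+ .$$

Also, $\log\mathcal W-\log\theta_k$ is nonincreasing in $\theta_k$. Restricting the supremum in (2) to $[\delta,1]^K$ therefore loses at most $\delta K$, for any $\delta\in(0,1)$.

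For such $\boldsymbol\theta$, let $\bar\theta$ be its average and put $\boldsymbol\Delta=\boldsymbol\Theta-\bar\theta\mathbf I$. Along the path $\bar\theta\mathbf I+\tau\boldsymbol\Delta$ with $0<\tau\le1$, inequality (21) gives

$$\frac{\mathrm d}{\mathrm d\tau}\log\mathcal W=\tfrac12\mathbb E_*\operatorname{tr}(\mathbf G\boldsymbol\Delta)\le\frac1{2\bar\theta}\max_E\operatorname{tr}(\mathbf P_E\boldsymbol\Delta).$$

In Appendix D, the choice $\boldsymbol\Gamma=\mathbf I$ now produces a single group. Hence $\max_E\sum_k\|[\mathbf P_E]_k-g_E\mathbf I_2\|^2=o(K)$ in probability, for suitable scalars $g_E$. Since $\operatorname{tr}\boldsymbol\Delta=0$, the derivative above is at most $o(K)$, uniformly in $\boldsymbol\theta$. Equal weights thus lose only $o(K)$.

**Intrinsic volumes.** Hadwiger's formula [13], [15] states that, for convex $\mathcal S$,

$$\mathcal W(\theta\mathbf 1,\mathcal S)=\sum_{j=0}^{2K}\Big(\frac\theta{\pi\sigma^2}\Big)^{j/2}V_j(\mathcal S), \tag{23}$$

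where the $V_j$ are the intrinsic volumes. For a Minkowski sum of segments, $V_j$ is the sum of the $j$-dimensional volumes of the parallelepipeds spanned by $j$ of the segments [21].

Up to translation, $\mathbb X=\sum_l[0,e_l]$ for some $e_l\in\mathbb C$ with

$$\sum_l|e_l|=\frac L2,\qquad\sum_{l<l'}|\det(e_l,e_{l'})|=A .$$

The set $\mathcal S$ is then the sum of the segments $[\mathbf 0,e_l\mathbf h_i]$. A nondegenerate parallelepiped uses at most two segments from each antenna.

Suppose that it uses two segments from each of $j_2$ antennas and one from each of $j_1$ antennas, where $j=j_1+2j_2$. Apply Gram–Schmidt orthogonalization, starting with the pairs. The volume is the product of the corresponding planar lengths and areas, multiplied by a variable distributed as

$$X=\prod_{i=0}^{j_2-1}\frac{\chi^2_{2K-2i}}{2N}\prod_{i=0}^{j_1-1}\frac{\chi_{2K-2j_2-i}}{\sqrt{2N}},$$

with independent chi variables. We have

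$$\mathbb E\log\chi_d^2=\log d+O(1/d),\qquad\log\mathbb E\chi_d=\tfrac12\log d+O(1/d),\qquad\operatorname{Var}\log\chi_d^2=O(1/d).$$

So $\operatorname{Var}\log X=O(\log K)$, and both $\mathbb E\log X$ and $\log\mathbb EX$ equal

$$\tfrac12\sum_{i=0}^{j-1}\log\frac{2K-i}{2N}+O(\log K). \tag{24}$$

Let $\mathsf S(x)=1+Lx/2+Ax^2$, and let $c_j$ be the coefficient of $x^j$ in $\mathsf S(x)^N$. If $c_j=0$ then $V_j=0$. Otherwise, $V_j/c_j$ is a deterministic convex combination of variables of the form $X$.

Markov's inequality bounds $\log(V_j/c_j)$ from above. By concavity, it is bounded from below by the same combination of the $\log X$, whose variance is $O(\log K)$. Chebyshev's inequality and a union bound over $j\le2K$ then show that, with probability tending to one, every $\log(V_j/c_j)$ is within $O(K^{2/3})$ of (24).

**The limit.** Put $\rho=j/(2K)$. Divided by $K$, the expression (24) converges uniformly to

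$$-\rho\log\alpha-\rho-(1-\rho)\log(1-\rho).$$

For the $j$th term of (23), the optimal weight is $\theta=\rho$, and

$$\sup_\theta\Big\{\rho\log\frac\theta{\pi\sigma^2}-\theta\Big\}=\rho\log\frac\rho{\pi e\sigma^2}.$$

For every $x>0$, we have $c_j\le\mathsf S(x)^Nx^{-j}$. Conversely, $c_jx^j/\mathsf S(x)^N$ is the law of a sum of $N$ iid variables with values in $\{0,1,2\}$. The bound is therefore tight up to a polynomial factor for some $j$ within $o(K)$ of the mean $Nx\mathsf S'(x)/\mathsf S(x)$. Since (23) has only $2K+1$ terms,

$$\frac{\mathcal R}K\to\max_\rho\ \inf_{x>0}\Big\{\alpha\log\mathsf S(x)+\rho\log\frac{\rho}{\pi e^2\alpha\sigma^2x^2}-(1-\rho)\log(1-\rho)\Big\}, \tag{25}$$

where $0\le\rho\le\min\{1,\frac\alpha2\deg\mathsf S\}$.

In the interior of this range, the infimum is attained at the solution $x(\rho)$ of the first equation in (9), which increases with $\rho$. The derivative of the minimized expression with respect to $\rho$ is

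$$\log\frac{\rho(1-\rho)}{\pi\alpha\sigma^2x(\rho)^2}.$$

Both $1-\rho$ and $\rho/x^2=\alpha\big(L/(4x)+A\big)/\mathsf S(x)$ decrease, so this derivative decreases strictly from $+\infty$ to $-\infty$. Its unique zero is the second equation in (9). Substituting that equation in (25) gives (8), and the corresponding weight is $\theta=\rho$. ∎
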